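\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\pin}{\P_{\mathrm{in}}}
\newcommand{\pout}{\P_{\mathrm{out}}}
\newcommand{\kinf}{\|\kk\|_\infty}
\newcommand{\kin}{\|\kk\|_{\infty,\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ \ }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\tr}{tr}

\title{No-Harm Kernel Thinning}
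\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel thinning (KT) produces $N$ equally weighted points that integrate each function in a reproducing kernel Hilbert space (RKHS) with error about $1/N$. For all other functions, its guarantees are weaker than those of independent sampling. We show that this trade-off is unnecessary. First, for every distribution and every bounded kernel, we construct an unbiased $N$-point sample with dimension-free, logarithm-free $O(1/N)$ sub-Gaussian error on the RKHS. For \emph{every} integrand, the moment generating function of its error is at most that of i.i.d.\ sampling, with constant exactly one. A single inequality gives both guarantees and interpolates between them. Second, we prove a converse: every unbiased equal-weight method whose variance never exceeds the i.i.d.\ variance is described by a bounded kernel, and our sample for that kernel recovers a universal fraction of its variance reduction on every integrand. Third, we obtain both guarantees with distinct points and prescribed inclusion probabilities. Fourth, for finite inputs we give a polynomial-time approximate sampler, and a quadratic-time variant that loses a logarithmic factor in the RKHS bound alone.
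\end{abstract}

\section{Introduction}

A compressed representation of a distribution $\P$ is usually built before one knows which expectations $\P f$ will be needed. Independent sampling suits this situation. With $N$ points it estimates each $\P f$ without bias, with variance $\Var_\P(f)/N$, and with the tail bounds of Chernoff, Hoeffding and Bernstein. Its weakness is the slow $N^{-1/2}$ rate.

The generalized KT algorithm of \citet{gkt} nearly squares that rate for functions in the RKHS $\HH$ of a chosen kernel $\kk$. Compressing $N^2$ points to $N$, it has error $O(\sqrt{\log N}/N)$ for each $f\in\HH$, in any dimension. However, many integrands lie outside $\HH$. The Gaussian RKHS on $\mathbb R^d$, for instance, contains no nonzero polynomial or indicator. For such functions, \citet[Cor.~1]{gkt} prove a fallback bound of order $\|f\|_\infty\sqrt{\log N/N}$, which is worse than the i.i.d.\ bound. Yet their experiments show gains outside $\HH$ in nearly every setting. This raises a basic question: \emph{can a coreset attain the $1/N$ rate on an arbitrary RKHS while giving up nothing on any other integrand?}

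Existing tools suggest a trade-off. KT repeatedly halves its input using random signs. The covariance of unbiased signs has unit diagonal, so lowering it in one direction raises it in another. For the Gram--Schmidt walk design, \citet{harshaw} bound the worst-case variance inflation by $1/\phi$ and the imbalance by a multiple of $1/(1-\phi)$, where $\phi\in(0,1)$ is a tuning parameter.

\para{Our contributions}
We answer the question affirmatively by drawing all $N$ points jointly. Let $\pout$ be their empirical distribution, and let $\Lambda(h)\triangleq\log\P e^{h-\P h}$. First, in Sec.~\ref{sec:main}, we construct for \textbf{any distribution}, \textbf{any bounded kernel} and \textbf{any $N\ge2$} a law under which each point has distribution $\P$ and
\begin{equation}\label{eq:main}
\log\E\, e^{N(\pout f-\P f)}\ \le\ \inf_{g\in\HH}\Big\{N\Lambda(f-g)+12\,\kinf\|g\|_\kk^2\Big\}
\qquad\text{for all } f\in L^1(\P).
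\end{equation}
The choice $g=0$ gives $N\Lambda(f)$, which is the \emph{exact value} of the left side under i.i.d.\ sampling. The choice $g=f$ gives sub-Gaussian error of the optimal order $1/N$. Table~\ref{tab} compares these guarantees with earlier ones.

Second, in Sec.~\ref{sec:converse}, we show that kernels account, up to a universal constant, for all the variance reduction available to unbiased equal-weight methods that never increase variance. Third, in Sec.~\ref{sec:distinct}, we treat sampling without replacement. Fourth, in Sec.~\ref{sec:alg}, we give algorithms for finite inputs.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Error for $f\in\HH$ & Error for general $f$ & I.i.d.\ Chernoff bound\\
\midrule
I.i.d.\ sampling & $\sqrt{\Var_\P(f)/N}$ & $\sqrt{\Var_\P(f)/N}$ & holds\\
\citet[Cor.~1]{gkt} & $\|f\|_\kk\sqrt{\log N}/N$ & $\|f\|_\infty\sqrt{\log N/N}$ & not established\\
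GS-Thin \citep{lowrank} & $\|f\|_\kk/N$ & -- & not established\\
Thms.~\ref{thm:main} and \ref{thm:distinct} & $\|f\|_\kk/N$ & $\sqrt{\Var_\P(f)/N}$ & holds\\
\bottomrule
\end{tabular}
\caption{\textbf{Single function guarantees} for $N^2$ input points, $N$ output points and $\kinf=1$. Errors are stated up to constants at a fixed confidence level.}
\label{tab}
\end{table}

\para{Related work}
Sub-Gaussian vector balancing goes back to \citet{banaszczyk}, with algorithms by \citet{gsw}, \citet{als} and \citet{adenali}. \citet{lowrank} use the Gram--Schmidt walk to remove the logarithm from the KT single function bound. \citet{gsz} obtain sub-Gaussian vector balancing from an Ising model. Thus neither the $1/N$ rate on $\HH$ nor the use of a pairwise Gibbs law for balancing is new. Our contribution is to combine that rate with exact domination of i.i.d.\ sampling. \citet{rouault} proposed kernel-based Gibbs laws for quadrature and proved improved concentration at the $N^{-1/2}$ scale.

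Stratified sampling satisfies \eqref{eq:main} with $g=0$, but its rate for linear functions on $[0,1]^d$ is $N^{-1/2-1/d}$. The determinantal rules of \citet{bardenet} also have a dimension-dependent exponent. Scrambled nets inflate the i.i.d.\ variance by a bounded factor \citep{owen} and are specific to the cube.

Our proofs draw on the theory of log-concave, or Lorentzian, polynomials \citep{alov,branden}. On a finite space, the case $g=0$ of \eqref{eq:main} can be deduced from \citet[Thm.~3.1]{lee} and the entropic independence theorem of \citet{entropic}. The RKHS term needs two new steps. One is a pair weight for which a two-point inequality holds in every external field (Lem.~\ref{lem:two}). The other carries that inequality from two points to $N$ points with no loss in either constant (Lem.~\ref{lem:trickle}). The latter follows the trickle-down method of \citet{oppenheim}; see \citet{abdolazimi} for a different matrix-valued version.

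\para{Notation}
Throughout, $\P$ is a probability measure on a measurable space $\XX$. The kernel $\kk$ is measurable, its RKHS $(\HH,\|\cdot\|_\kk)$ is separable, and $\kinf\triangleq\sup_x\kk(x,x)\in(0,\infty)$. We set $\|f\|_\kk=\infty$ for $f\notin\HH$, and $\mmd_\kk(\P,\mathbb Q)\triangleq\sup_{\|f\|_\kk\le1}|\P f-\mathbb Qf|$. The space $L^2_0(\P)$ consists of the mean-zero functions in $L^2(\P)$. We write $T\triangleq RR^*$ for the centered kernel integral operator, where $R:\HH\to L_0^2(\P)$ maps $g$ to $g-\P g$.

To compress an input sequence $(x_i)_{i=1}^n$, we identify $\XX$ with $[n]\triangleq\{1,\dots,n\}$ and let $\P$ be the uniform law $\pin$. Then $\kinf$ becomes $\kin\triangleq\max_i\kk(x_i,x_i)$, which is finite for every kernel.

\section{No-Harm Kernel Thinning}\label{sec:main}

Our points interact through a sum of integer powers of the target kernel:
\begin{equation}\label{eq:W}
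\kappa\triangleq\sum_{m\ge1}\Big(\frac{\kk}{4\kinf}\Big)^m=\frac{\kk}{4\kinf-\kk},
\qquad W\triangleq1-\kappa\in\big[\tfrac23,\tfrac65\big].
\end{equation}

\begin{definition}[Calibrated ensemble]\label{def}
An \emph{ensemble} is a law on $\XX^N$ whose density with respect to $\P^{\otimes N}$ is proportional to
\[
\prod_{i=1}^Ne^{\theta(x_i)}\prod_{i<j}W(x_i,x_j)
\]
for a bounded measurable field $\theta$. It is \emph{calibrated} if each coordinate has law $\P$. For a draw $(X_i)_{i=1}^N$ we write $\pout\triangleq\frac1N\sum_i\delta_{X_i}$.
\end{definition}

\subsection{Single function guarantees}

Our main result is proved in App.~\ref{app:main}.

\begin{theorem}[No-harm guarantee]\label{thm:main}
For every $\P$, $\kk$ and $N\ge2$ there is a unique calibrated ensemble, and it satisfies \eqref{eq:main}.
\end{theorem}

The next corollary, proved in App.~\ref{app:cor}, converts \eqref{eq:main} into error bounds. The ensemble does not depend on $f$ or $g$, so it adapts to the best decomposition of each integrand.

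\begin{corollary}[Integration error]\label{cor:single}
Consider the calibrated ensemble. For $f\in L^2(\P)$ and $g\in\HH$, set
\[
v(f,g)\triangleq\frac{\Var_\P(f-g)}{N}+\frac{24\kinf\|g\|_\kk^2}{N^2},
\qquad \gamma\triangleq\frac{24\kinf}{N},\qquad f_0\triangleq f-\P f.
\]
\begin{enumerate}
\item[(a)] $\E(\pout f-\P f)^2\le\inf_{g\in\HH}v(f,g)=\frac\gamma N\ip{f_0}{(T+\gamma)^{-1}f_0}\le\frac1N\Var_\P(f)$.
\item[(b)] $\Pr(\pout f-\P f\ge t)\le\exp\big(-N\sup_{s\ge0}\{st-\Lambda(sf)\}\big)$ for all $t\ge0$.
\item[(c)] If $|f-g-\P(f-g)|\le b$, then, with probability at least $1-\delta$,
\[
|\pout f-\P f|\le\sqrt{2v(f,g)\log(2/\delta)}+\frac{b\log(2/\delta)}{3N}.
\]
\end{enumerate}
\end{corollary}

For $f\in\HH$, part (c) with $g=f$ gives error $\|f\|_\kk\sqrt{48\kinf\log(2/\delta)}/N$. For intermediate smoothness $f_0=T^{\beta/2}u$ with $\beta\in[0,1]$, part (a) gives mean squared error at most $(24\kinf)^\beta\|u\|_{L^2}^2/N^{1+\beta}$.

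If $\HH$ is dense in $L^2(\P)$, then $T$ is injective. This is the case for Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels and any $\P$ on $\mathbb R^d$. Part (a) then shows that \textbf{every nonconstant $f\in L^2(\P)$ has strictly smaller variance than under i.i.d.\ sampling, for every $N\ge2$}, and that this variance is $o(1/N)$.

\begin{remark}[Optimality]
The $1/N$ rate cannot be improved uniformly in $\P$. If $\P=(1-\frac1{2N})\delta_a+\frac1{2N}\delta_b$, then any $N$ points from its support have error at least $|g(a)-g(b)|/(2N)$ on $g$. The coefficient $N$ of $\Lambda$ in \eqref{eq:main} cannot be lowered for any $\P$ with infinite-dimensional $L^2(\P)$. This follows from Thm.~\ref{thm:converse} below, because $T$ is compact.
\end{remark}

\subsection{MMD and concentration guarantees}

A poor choice of kernel also does no harm to any other MMD, and nonlinear statistics keep McDiarmid's inequality with its i.i.d.\ constant. See App.~\ref{app:cor} for the proof.

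\begin{corollary}[MMD and nonlinear statistics]\label{cor:mmd}
The calibrated ensemble has the following properties.
\begin{enumerate}
\item[(a)] $\E\mmd_\kk^2(\P,\pout)\le24\kinf N^{-2}\tr\big(T(T+\gamma)^{-1}\big)$.
\item[(b)] For every bounded measurable kernel $\kk'$ with separable RKHS and every $t\ge0$, the means of $\mmd^2_{\kk'}(\P,\pout)$ and $\exp(t\mmd^2_{\kk'}(\P,\pout))$ are at most their values under i.i.d.\ sampling.
\item[(c)] If $F:\XX^N\to\mathbb R$ is measurable and symmetric and changes by at most $b$ when one argument changes, then $\Pr(F-\E F\ge t)\le\exp(-2t^2/(Nb^2))$ for all $t\ge0$.
\end{enumerate}
\end{corollary}

\subsection{Every no-harm method has a kernel}\label{sec:converse}

Let $Y_1,\dots,Y_N$ be arbitrary random points with empirical distribution $\P_Y$, and define their \emph{gain}
\[
\Delta_Y(f)\triangleq\tfrac1N\Var_\P(f)-\Var(\P_Yf).
\]
We call $Y$ a \emph{no-harm method} if $\E\,\P_Y=\P$ and $\Delta_Y(f)\ge0$ for all $f\in L^2(\P)$. This definition does not mention kernels. The next result, proved in App.~\ref{app:converse}, shows that a kernel is nevertheless always present.

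\begin{theorem}[Converse]\label{thm:converse}
For every no-harm method $Y$ with $N\ge2$ there is a kernel $\kk$ with $\kinf\le1$ such that
\[
\Delta_Y(f)=\tfrac{N-1}{N}\ip{f_0}{Tf_0}\qquad\text{for all }f\in L^2(\P).
\]
The calibrated ensemble $X$ for this kernel (i.i.d.\ sampling if $\kk=0$) satisfies $\Delta_X(f)\ge\frac1{25}\Delta_Y(f)$ for all $f\in L^2(\P)$.
\end{theorem}

\section{Thinning Without Replacement}\label{sec:distinct}

When $\P$ has atoms, an ensemble may repeat a point. Forbidding repeats preserves both endpoints of \eqref{eq:main}, as we prove in App.~\ref{app:distinct}.

\begin{theorem}[No-harm guarantee for distinct points]\label{thm:distinct}
Fix inputs $(x_i)_{i=1}^n$, an integer $2\le N<n$, and $\pi\in(0,1)^n$ with $\sum_i\pi_i=N$. Let $\P=\frac1N\sum_i\pi_i\delta_{x_i}$. There is $\theta\in\mathbb R^n$ for which the law on $N$-element subsets of $[n]$,
\[
\Pr(S)\ \propto\ \prod_{i\in S}e^{\theta_i}\prod_{i<j\in S}W(x_i,x_j),
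\]
has $\Pr(i\in S)=\pi_i$ for all $i$. For this law, $\pout=\frac1N\sum_{i\in S}\delta_{x_i}$ satisfies
\[
\log\E\,e^{N(\pout f-\P f)}\le\min\big\{N\Lambda(f),\ 12\kin\|f\|_\kk^2\big\}\qquad\text{for all }f.
\]
\end{theorem}

In survey sampling terms, this is a fixed-size design with arbitrary inclusion probabilities. It is approximately balanced \citep{deville} on infinitely many covariates and dominates sampling with replacement on every outcome. The comparison with sampling \emph{with} replacement is what avoids the unit-diagonal obstruction described in the introduction.

\section{Algorithms}\label{sec:alg}

We now take $\P=\pin$ and $2\le N<n$, and we count operations in real arithmetic. Both results below are proved in App.~\ref{app:alg}.

\para{Gibbs KT}
This algorithm learns the field by stochastic gradient descent. Set $\theta_0=0$, $\eta=\varepsilon^2/(4N)$ and $\tau=\lceil4nN^3/\varepsilon^4\rceil$. For $t=0,\dots,\tau-1$:
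\begin{enumerate}
\item Draw $N$ points with field $\theta_t$ by Gibbs sampling. That is, start from $N$ distinct points, and $O(N\log(n/\varepsilon))$ times resample a uniformly chosen point given the others.
\item With $c_t\in\mathbb Z^n$ the vector of counts of this draw, set $\theta_{t+1}=\theta_t-\eta(c_t-\frac Nn\mathbf 1)$.
\end{enumerate}
Return one of the $\tau$ draws, chosen uniformly.

\begin{theorem}[Guarantee for Gibbs KT]\label{thm:gibbs}
For $\varepsilon\in(0,1)$, the output of Gibbs KT is within total variation distance $\varepsilon$ of the calibrated ensemble. If repeats are forbidden, it is within $\varepsilon$ of the law of Thm.~\ref{thm:distinct} with $\pi_i=N/n$. The algorithm uses $n^2$ kernel evaluations and $O(n^2N^4\varepsilon^{-4}\log(n/\varepsilon))$ further operations.
\end{theorem}

Every tail bound for the exact law therefore holds for the output with $\varepsilon$ added to its failure probability.

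\para{Feedback KT}
Linearizing the pair weights gives a much faster method that needs no calibration. Its update is a form of the self-balancing walk of \citet{als}; linear feedback is also used for Haar functions by \citet{ezeunala}. Let
\[
\kk_c(x,y)\triangleq\ip{\kk(x,\cdot)-\pin\kk}{\kk(y,\cdot)-\pin\kk}_\kk/\kin
\qquad\text{and}\qquad \eta=1/(16\log(nN/\delta)).
\]
For $t=0,\dots,N-1$, draw $X_{t+1}$ from $(1-a_t)\pin$, where $a_t\triangleq\eta\sum_{s\le t}\kk_c(X_s,\cdot)$. If $\max_xa_t(x)>1$ at some step, declare failure and draw all remaining points i.i.d.

\begin{theorem}[Guarantee for Feedback KT]\label{thm:feedback}
For $\delta\in(0,1)$, Feedback KT uses $O(n^2)$ kernel evaluations and operations. The event $\EE$ that it does not fail has probability at least $1-\delta$, and
\[
\log\E\big[\mathbf 1_\EE\,e^{N(\pout f-\pin f)}\big]\le\min\big\{N\Lambda(f),\ 16\log(nN/\delta)\kin\|f\|_\kk^2\big\}\qquad\text{for all }f.
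\]
\end{theorem}

For $n=N^2$, this matches the running time and the single function rate of \citet{gkt}. It also retains every i.i.d.\ Chernoff bound up to an additive $\delta$.

\section{Discussion and Conclusions}

The $1/N$ rate of kernel thinning is compatible with the exact variance and Chernoff guarantees of independent sampling, for every distribution and every bounded kernel. Conversely, bounded kernels describe every no-harm variance reduction up to a universal factor.

Several questions remain. We have not optimized the constants $12$ and $25$, and we report no experiments. Gibbs KT is approximate and its running time is a large polynomial, while Feedback KT pays a logarithm on $\HH$. We do not know whether \eqref{eq:main} can be attained exactly in nearly quadratic time.

\appendix

\section{Proof of Thm.~\ref{thm:main}: No-harm guarantee}\label{app:main}

Replacing $\kk$ by $\kk/\kinf$ multiplies $\|g\|_\kk^2$ by $\kinf$. In Apps.~\ref{app:main}, \ref{app:distinct} and \ref{app:alg} we may therefore assume that $\kk(x,y)=\ip{\varphi(x)}{\varphi(y)}$ with $\|\varphi\|\le1$, and that $\kappa=\sum_{m\ge1}(\kk/4)^m$.

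We first prove a variance inequality on finite spaces in every external field. We then integrate it over fields, and finally pass to general spaces.

\subsection{Finite spaces}

Let $\XX$ be finite. Call a kernel $K$ \emph{admissible} if $K(x,x)\le1$ for all $x$ and $K(x,y)<1$ for all $x\ne y$. For $\lambda:\XX\to[0,\infty)$ define
\[
Z_N(\lambda)\triangleq\sum_{x\in\XX^N}\prod_i\lambda(x_i)\prod_{i<j}(1-K(x_i,x_j)),\qquad Z_0\triangleq1.
\]
When $Z_N(\lambda)>0$, let $\mu_{N,\lambda}$ be the corresponding law and $p$ its one-point marginal. Write $\Sigma f\triangleq\sum_if(X_i)$. For a function $g$ and a number $c\ge0$, consider the property
\begin{equation}\tag{$\mathrm V_N$}
\Var_{\mu_{N,\lambda}}(\Sigma(g+h))\le N\Var_p(h)+c\qquad\text{for all $h$ and all $\lambda$ with }Z_N(\lambda)>0.
\end{equation}
Adding constants to $g$ or $h$ changes nothing. Once $\lambda$ is fixed, we therefore regard them as elements of $L_0^2(p)$, with inner product $\ip\cdot\cdot$. On that space define the self-adjoint operators
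\[
(Af)(y)\triangleq\E[f(X_1)\mid X_2=y],\qquad B\triangleq I+(N-1)A.
\]
Then $\Var(\Sigma f)=N\ip f{Bf}$, so $B\succeq0$. To prove $(\mathrm V_N)$ it suffices to show, for each $\lambda$, that
\begin{equation}\label{eq:dual}
2N\ip g{Bu}\le N\ip u{(B-B^2)u}+c\qquad\text{for all }u\in L_0^2(p).
\end{equation}
Indeed, take $u=f=g+h$ and add the inequality $2N\ip h{Bf}\le N\|h\|^2+N\|Bf\|^2$. The result is $N\ip f{Bf}\le N\|h\|^2+c$.

\begin{lemma}[Two points]\label{lem:two}
(a) For any admissible $K$, $(\mathrm V_2)$ holds with $g=0$ and $c=0$.
(b) For $K=\kappa$ and $g\in\HH$, $(\mathrm V_2)$ holds with $c=24\|g\|_\kk^2$.
\end{lemma}

\begin{proof}
For signed measures write $(\nu,\nu')_K\triangleq\sum_{x,y}\nu(x)\nu'(y)K(x,y)$ and $|\nu|_K^2\triangleq(\nu,\nu)_K$. Normalize $\lambda$ to have mass one, and set
\[
w(x)\triangleq1-\sum_yK(x,y)\lambda(y),\qquad Z\triangleq Z_2(\lambda)=1-|\lambda|_K^2 .
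\]
Then $p=w\lambda/Z$. Given $v\in L_0^2(p)$, extended by zero off the support of $p$, let $\nu=v\lambda$. The condition $pv=0$ reads $\nu(\XX)=(\nu,\lambda)_K$. By Cauchy--Schwarz, $\nu(\XX)^2\le(1-Z)|\nu|_K^2$, and so
\begin{equation}\label{eq:neg}
\ip v{Av}=\frac{\nu(\XX)^2-|\nu|_K^2}{Z}\le-|\nu|_K^2 .
\end{equation}
Hence $A\preceq0$ and $0\preceq B\preceq I$, which proves (a).

For (b), the point of using all powers of $\kk$ is that the product $gw$ lies in the RKHS of $\kappa$. That kernel has feature map $\Phi=(\Phi_m)_{m\ge1}$ with $\Phi_m=2^{-m}\varphi^{\otimes m}$. Write $g=\ip\xi\varphi$ with $\|\xi\|=\|g\|_\kk$, and let $b_m\triangleq\sum_y\lambda(y)\varphi(y)^{\otimes m}$, so that $\|b_m\|\le1$. Then
\[
gw=\ip{2\xi}{\Phi_1}-\sum_{m\ge1}\ip{2^{1-m}\,\xi\otimes b_m}{\Phi_{m+1}},
\qquad
\|gw\|_\kappa^2\le4\|g\|_\kk^2\Big(1+\sum_{m\ge1}4^{-m}\Big)=\tfrac{16}3\|g\|_\kk^2 .
\]
Since $\ip gv=\nu(gw)/Z$ and $Z\ge\frac23$, inequality \eqref{eq:neg} gives
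\[
\ip gv^2\le\tfrac94\|gw\|_\kappa^2\,|\nu|_\kappa^2\le12\|g\|_\kk^2\,\ip v{-Av}.
\]
Take $v=Bu$. Here $-A=I-B$, so $\ip v{-Av}=\ip u{(B^2-B^3)u}\le\ip u{(B-B^2)u}$. The arithmetic--geometric mean inequality now yields $4\ip g{Bu}\le2\ip u{(B-B^2)u}+24\|g\|_\kk^2$, which is \eqref{eq:dual} for $N=2$.
\end{proof}

\begin{lemma}[Lossless trickle-down]\label{lem:trickle}
Let $K$ be admissible. If $(\mathrm V_2)$ holds for $(g,c)$, then $(\mathrm V_N)$ holds for the same $(g,c)$ and every $N\ge2$.
\end{lemma}

\begin{proof}
Let $N\ge3$, assume $(\mathrm V_{N-1})$, and fix $\lambda$. Replacing an entry of a positive-weight configuration by a point of $\operatorname{supp}\lambda$ not already present keeps the weight positive. Thus any two distinct points of $\operatorname{supp}p$ occur together with positive probability. Since $\ip f{(I-A)f}=\frac12\E(f(X_1)-f(X_2))^2$, we obtain $I-A\succ0$.

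Given $X_N=y$, the other points have law $\mu_{N-1,\lambda(1-K(\cdot,y))}$, and its marginal $p_y$ satisfies $p_yf=(Af)(y)$. In particular $\E[\Sigma f\mid X_N]=(Bf)(X_N)$. With $M\triangleq B(I-A)\succeq0$, the law of total variance gives
\begin{align*}
\E\Var(\Sigma f\mid X_N)&=N\ip f{Bf}-\|Bf\|^2=(N-1)\ip f{Mf},\\
\E\Var_{p_{X_N}}(h)&=\ip h{(I-A^2)h}.
\end{align*}
Averaging $(\mathrm V_{N-1})$ over $X_N$ therefore shows that, for all $h$,
\begin{equation}\label{eq:avg}
\ip{g+h}{M(g+h)}\le\ip h{(I-A^2)h}+\frac c{N-1}.
\end{equation}
Scaling $h$ to infinity gives $M-(I-A^2)=(N-2)A(I-A)\preceq0$, so $A\preceq0$. Together with $B\succeq0$, this places the spectrum of $A$ in $[-\frac1{N-1},0]$. Consequently
\begin{equation}\label{eq:spec}
I-A^2\succeq\frac{N(N-2)}{(N-1)^2}\,I .
\end{equation}

For any $v$, the left side of \eqref{eq:avg} is at least $2\ip{g+h}{Mv}-\ip v{Mv}$. Choose $h=(I-A^2)^{-1}Mv$. All the operators are functions of $A$, and $M-M^2(I-A^2)^{-1}=-(N-2)AM(I+A)^{-1}$. We obtain
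\[
2\ip g{Mv}\le(N-2)\ip v{-AM(I+A)^{-1}v}+\frac c{N-1}.
\]
Substitute $v=\frac N{N-1}(I-A)^{-1}u$ and multiply by $N-1$. Using $-AB\succeq0$ and \eqref{eq:spec},
\[
2N\ip g{Bu}\le\frac{N^2(N-2)}{N-1}\ip u{-AB(I-A^2)^{-1}u}+c\le N(N-1)\ip u{-ABu}+c .
\]
As $B-B^2=-(N-1)AB$, this is \eqref{eq:dual}.
\end{proof}

We use two types of admissible kernel: (i) $K(x,x)<1$ for all $x$, and (ii) $K(x,x)=1$ for all $x$, with $N<|\XX|$. In both cases the laws $\mu_\theta\triangleq\mu_{N,e^\theta}$ form an exponential family in the counts, which is minimal under the constraint $\sum_x\theta(x)=0$. The mean map of a minimal exponential family with finite support is a bijection onto the relative interior of the convex hull of its sufficient statistics \citep[Prop.~3.2, Thm.~3.3]{wj}. Its Jacobian is the nonsingular covariance, so it is a diffeomorphism. The attainable marginals are therefore all $p>0$ in case (i) and all $p$ with $0<p<1/N$ in case (ii). In particular, calibrating fields exist.

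\begin{lemma}[From variances to exponential moments]\label{lem:mgf}
Suppose $K$ is of type (i) or (ii) and $(\mathrm V_N)$ holds for $(g,c)$. Then every $\mu_\theta$, with marginal $p$, satisfies
\[
\log\E\,e^{\Sigma(g+h)}\le N\,pg+N\log pe^h+c/2\qquad\text{for all }h.
\]
\end{lemma}

\begin{proof}
Let $f=g+h$, and let $q$ be the marginal of $\mu_{\theta+f}$. Put $d=q-p$ and $p_t=p+td$ for $t\in[0,1]$. Choose a smooth path of fields $\theta_t$ with marginals $p_t$, and let $\Gamma(t)\triangleq\KL(\mu_{\theta_t}\|\mu_{\theta_0})$.

Differentiating $\E_t\Sigma u=Np_tu$ gives $\Cov_t(\Sigma u,\Sigma\dot\theta_t)=N\,d(u)$ for every function $u$. Also $\Gamma'(t)=N\,d(\theta_t-\theta_0)$. Hence $\Gamma(0)=\Gamma'(0)=0$ and
\[
\Gamma''(t)=\Var_t(\Sigma\dot\theta_t)\ge2N\,d(u)-\Var_t(\Sigma u).
\]
Take $u=g+d/p_t$, and set $\chi_t\triangleq\sum_xd(x)^2/p_t(x)$. Both $d(d/p_t)$ and $\Var_{p_t}(d/p_t)$ equal $\chi_t$, so $(\mathrm V_N)$ gives
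\[
\Gamma''(t)\ge N\chi_t+2N\,d(g)-c .
\]
Now $\chi_t$ is the second derivative of $\KL(p_t\|p)$. Integrating against $1-t$ yields $\Gamma(1)\ge N\KL(q\|p)+N\,d(g)-c/2$. Finally,
\[
\log\E\,e^{\Sigma f}=N\,qf-\Gamma(1)\le N\,pg+N\big(qh-\KL(q\|p)\big)+c/2,
\]
and $qh-\KL(q\|p)\le\log pe^h$.
\end{proof}

Lems.~\ref{lem:two}(b), \ref{lem:trickle} and \ref{lem:mgf} establish existence and \eqref{eq:main} on finite spaces.

\subsection{General spaces}

Take $\varphi(x)=\kk(x,\cdot)$, which takes values in the unit ball $\mathcal B$ of the separable space $\HH$. By martingale convergence there are increasing finite partitions $\mathcal P_j$ with $\varphi_j\triangleq\E_\P[\varphi\mid\mathcal P_j]\to\varphi$ almost everywhere. On $\mathcal B^2$ define the Lipschitz function $\omega(a,b)\triangleq1-\ip ab/(4-\ip ab)$.

Apply the finite result to the non-null cells of $\mathcal P_j$ with feature map $\varphi_j$, and let $\lambda_j$ be the calibrating weights. For $a\in\mathcal B$ put
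\[
\ell_j(a)\triangleq\E\prod_{i=1}^{N-1}\omega(a,\varphi_j(C_i)),\qquad (C_i)_{i=1}^{N-1}\sim\mu_{N-1,\lambda_j}.
\]
Calibration says that $\P(C)\propto\lambda_j(C)\,\ell_j(\varphi_j(C))$. Draw $N$ cells from $\mu_{N,\lambda_j}$, and then draw each $X_i$ independently from $\P(\cdot\mid C_i)$. The resulting law has marginals $\P$, and its density with respect to $\P^{\otimes N}$ is
\[
m_j(x)\ \propto\ \prod_i\ell_j(\varphi_j(x_i))^{-1}\prod_{i<i'}\omega(\varphi_j(x_i),\varphi_j(x_{i'})).
\]
Let $g\in\HH$, $g_j\triangleq\ip g{\varphi_j}$, and $\P e^h<\infty$. The finite result, applied to $g_j$ and $\log\E_\P[e^h\mid\mathcal P_j]$, gives
\begin{equation}\label{eq:approx}
\int e^{\sum_i(g_j+h)(x_i)}\,m_j\,d\P^{\otimes N}\le e^{N\P g+12\|g\|_\kk^2}\,(\P e^h)^N .
\end{equation}

The functions $\ell_j$ take values in $[(2/3)^{N-1},(6/5)^{N-1}]$ and have a common Lipschitz constant. Since $\mathcal B$ is separable, a subsequence converges pointwise to some $\ell$. Along it, $m_j$ converges boundedly and almost everywhere to the density of the ensemble with field $\theta=-\log\ell\circ\varphi$. Dominated convergence preserves the marginals and \eqref{eq:approx}, with $g_j$ replaced by $g$. Taking $h=f-g$ proves \eqref{eq:main}; if $\P e^h=\infty$ there is nothing to prove.

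For uniqueness, the log density ratio of two calibrated ensembles $\mu,\mu'$ is $\sum_i(\theta-\theta')(x_i)$ plus a constant. It has the same mean under both laws, so $\KL(\mu\|\mu')+\KL(\mu'\|\mu)=0$. \qed

\section{Proof of Cors.~\ref{cor:single} and \ref{cor:mmd}}\label{app:cor}

\para{Proof of Cor.~\ref{cor:single}}
For bounded $f$, apply \eqref{eq:main} to $(sf,sg)$ and let $s\to0$ to get $\E(\pout f-\P f)^2\le v(f,g)$. Both sides are continuous in $f\in L^2(\P)$, because each $X_i$ has law $\P$. The ridge regression identity
\[
\inf_g\big\{\|f_0-Rg\|_{L^2}^2+\gamma\|g\|_\kk^2\big\}=\gamma\ip{f_0}{(T+\gamma)^{-1}f_0}
\]
completes (a). Part (b) is Markov's inequality applied to \eqref{eq:main} with $g=0$.

For (c), let $h=f-g$. Bernstein's bound states that $\Lambda(sh)\le s^2\Var_\P(h)/(2(1-b|s|/3))$ when $b|s|<3$. By \eqref{eq:main}, $N(\pout f-\P f)$ is thus sub-gamma on both tails with variance factor $N^2v(f,g)$ and scale $b/3$. The claim is the standard sub-gamma tail bound \citep[Sec.~2.4]{blm}. \qed

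\medskip
The next lemma is known for strongly log-concave laws on subsets \citep{cgm}. We include a short proof that covers our setting.

\begin{lemma}[Entropy contraction]\label{lem:ent}
Let $\mu$ be any ensemble, or any law $\mu_\theta$ of type (ii). Let $\nu\ll\mu$ be exchangeable, and suppose that $\XX$ is finite or that $\log\frac{d\nu}{d\mu}$ is bounded. Let $H_j$ be the KL divergence of $\nu$ from $\mu$ on the first $j$ coordinates. Then $H_{N-1}\le(1-\frac1N)H_N$.
\end{lemma}

\begin{proof}
Any ensemble is the calibrated ensemble for its own marginal $p$. So $\E_\mu e^{\Sigma h}\le(pe^h)^N$, by Thm.~\ref{thm:main} or, for type (ii), by Lems.~\ref{lem:two}(a), \ref{lem:trickle} and \ref{lem:mgf}. The Donsker--Varadhan inequality, with $e^h$ the density of the marginal of $\nu$ with respect to $p$, gives $H_N\ge NH_1$.

Conditioning $\mu$ on its first $j$ coordinates gives a law of the same form. The chain rule therefore gives $H_N-H_j\ge(N-j)(H_{j+1}-H_j)$, that is,
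\[
H_N-H_{j+1}\ge\tfrac{N-j-1}{N-j}(H_N-H_j)\qquad\text{for }0\le j\le N-2 .
\]
Chaining these inequalities gives $H_N-H_{N-1}\ge H_N/N$.
\end{proof}

\para{Proof of Cor.~\ref{cor:mmd}}
Let $D\triangleq\pout-\P$. For an orthonormal basis $(e_j)$ of an RKHS, the squared MMD is $\sum_j(De_j)^2$. Summing Cor.~\ref{cor:single}(a) over a basis of $\HH$ and using $\sum_jRe_j\otimes Re_j=T$ proves (a). Summing it over a basis for $\kk'$ proves the first claim in (b).

For independent standard Gaussians $\zeta_j$,
\[
\exp\Big(t\sum_{j\le J}(De_j)^2\Big)=\E_\zeta\exp\Big(D\Big(\sqrt{2t}\sum_{j\le J}\zeta_je_j\Big)\Big).
\]
Apply \eqref{eq:main} with $g=0$ for each fixed $\zeta$, and let $J\to\infty$ by monotone convergence. This completes (b).

For (c), let $d\nu\propto e^{sF}d\mu$ and $\psi(s)\triangleq\log\E e^{s(F-\E F)}$, so that $H_N=s\psi'(s)-\psi(s)$. Given $N-1$ points, the conditional law under $\nu$ is the tilt of that under $\mu$ by $s$ times a function of range at most $b$. Such a function has variance at most $b^2/4$ under every law, so the conditional divergence is at most $s^2b^2/8$. Lem.~\ref{lem:ent} gives $H_N\le N(H_N-H_{N-1})\le Ns^2b^2/8$. Thus $(\psi(s)/s)'\le Nb^2/8$ and $\psi(s)\le Ns^2b^2/8$. Markov's inequality finishes the proof. \qed

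\section{Proof of Thm.~\ref{thm:converse}: Converse}\label{app:converse}

Let $\rho$ be the law of $(Y_i,Y_j)$ for a uniformly random ordered pair of distinct indices. It is symmetric, with marginals $\P$. Define the bounded bilinear form $\beta(f,f')\triangleq\P f\,\P f'-\rho(f\otimes f')$ on $L^2(\P)$. Expanding the variance gives $\Delta_Y(f)=\frac{N-1}N\beta(f,f)$, so $\beta$ is positive semidefinite. Write $\beta(f,f')=\ip{Uf}{Uf'}$ for a bounded operator $U$.

For every measurable set $C$, positivity of $\rho$ gives
\[
\|U\mathbf 1_C\|^2=\P(C)^2-\rho(C\times C)\le\P(C)^2 .
\]
Thus $C\mapsto U\mathbf 1_C$ is a Hilbert-space-valued measure with variation at most $\P$. Hilbert spaces have the Radon--Nikodym property \citep[Ch.~III]{diestel}. So there is a measurable, separably valued $\varphi$ with $\|\varphi\|\le1$ and $U\mathbf 1_C=\int_C\varphi\,d\P$. By continuity, $Uf=\int f\varphi\,d\P$ for all $f\in L^2(\P)$, and $\P\varphi=U1=0$. The kernel $\kk(x,y)\triangleq\ip{\varphi(x)}{\varphi(y)}$ then satisfies $\beta(f,f)=\ip{f_0}{Tf_0}$.

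Since $\Var(\P_Yf)\ge0$, we have $T\preceq\frac1{N-1}I$. Cor.~\ref{cor:single}(a) and $\gamma\le24/N$ now give
\[
\Delta_X(f)\ge\frac1N\ip{f_0}{T(T+\gamma)^{-1}f_0}\ge\frac{\ip{f_0}{Tf_0}}{\frac N{N-1}+24}\ge\frac{\Delta_Y(f)}{25}.
\]
This proves the theorem. \qed

\section{Proof of Thm.~\ref{thm:distinct}: No-harm guarantee for distinct points}\label{app:distinct}

Let $\kappa^\circ$ be the matrix $(\kappa(x_i,x_j))_{i,j}$ with its diagonal raised to one. It is admissible of type (ii), and the laws in the theorem are its laws $\mu_\theta$. Hence a field with marginal $\pi/N$ exists. The bound $N\Lambda(f)$ follows from Lems.~\ref{lem:two}(a), \ref{lem:trickle} and \ref{lem:mgf}.

The second derivative of $s\mapsto\log\E e^{s\Sigma g}$ is the variance of $\Sigma g$ under $\mu_{\theta+sg}$. It therefore remains to prove
\begin{equation}\label{eq:target}
\Var_{\mu_\theta}(\Sigma g)\le24\|g\|_\kk^2\qquad\text{for every }\theta\text{ and every }g\in\HH .
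\end{equation}
We first allow the subset size to vary. The next lemma uses the Bochner identity of \citet{boudou}, which \citet{kko} applied to pair weights of this form. See also \citet{chenwang} for the related theory of ultra-log-concave laws.

\begin{lemma}[Variable size]\label{lem:bochner}
Let $K$ be admissible on $[n]$ with unit diagonal, and let $\lambda>0$. Under the law $\Pr(S)\propto\prod_{i\in S}\lambda_i\prod_{i<j\in S}(1-K_{ij})$ on all subsets of $[n]$, we have $\Var(\sum_{i\in S}g_i)\le\|g\|_K^2$.
\end{lemma}

\begin{proof}
Let $r_i(S)\triangleq\lambda_i\prod_{j\in S}(1-K_{ij})$, which vanishes for $i\in S$. Let $\nabla_iF(S)\triangleq F(S\cup i)-F(S)$. Since $\Pr(S\cup i)=r_i(S)\Pr(S)$ for $i\notin S$, every function $U$ satisfies
\begin{equation}\label{eq:mecke}
\E\sum_{i\in S}U(S\setminus i,i)=\E\sum_ir_i(S)U(S,i).
\end{equation}
Define $LF(S)\triangleq\sum_{i\in S}\nabla_iF(S\setminus i)-\sum_ir_i(S)\nabla_iF(S)$. By \eqref{eq:mecke}, $\E[G\,LF]=\E\sum_ir_i\nabla_iF\,\nabla_iG$. So $L$ is self-adjoint and its null space consists of the constants.

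For $i\notin S$, the identity $r_j(S\cup i)=r_j(S)(1-K_{ij})$ gives
\[
\nabla_iLF=\nabla_iF+\sum_{j\in S}\nabla_i\nabla_jF(S\setminus j)-\sum_jr_j(1-K_{ij})\nabla_i\nabla_jF+\sum_jr_jK_{ij}\nabla_jF .
\]
Multiply by $y_i\triangleq r_i\nabla_iF$, sum over $i$, and take expectations. By \eqref{eq:mecke}, the second term contributes $\E\sum_{i,j}r_ir_j(1-K_{ij})(\nabla_iF+\nabla_i\nabla_jF)\nabla_i\nabla_jF$. Therefore
\[
\E(LF)^2=\E\sum_ir_i(\nabla_iF)^2+\E\sum_{i,j}r_ir_j(1-K_{ij})(\nabla_i\nabla_jF)^2+\E\,y^\top Ky\ \ge\ \E\,y^\top Ky .
\]
Let $G$ be the centered version of $\sum_{i\in S}g_i$, and solve $LF=G$. Then
\[
\E G^2=\E\sum_iy_ig_i\le\|g\|_K(\E\,y^\top Ky)^{1/2}\le\|g\|_K(\E G^2)^{1/2}.\qedhere
\]
\end{proof}

Fix $\lambda=e^\theta$, and let $Z_j\triangleq Z_j(\lambda)$ for the kernel $\kappa^\circ$. We claim that $Z_{j-1}Z_{j+1}\le Z_j^2$ for $1\le j<n$. To see this, adjoin a point $*$ with weight $s>0$ and a zero row in the kernel matrix, which remains admissible. Property $(\mathrm V_{j+1})$, with $g=0$, $c=0$ and $h=\mathbf 1_{\{*\}}$, gives $\Pr(X_1=X_2=*)\le\Pr(X_1=*)^2$. In terms of the enlarged partition functions, this reads $\tilde Z_{j-1}\tilde Z_{j+1}\le\tilde Z_j^2$. Letting $s\to0$ proves the claim.

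Now let $q=e^{-1/2}$. Apply Lem.~\ref{lem:bochner} with $K=1-q+q\kappa^\circ$ and weights $t\lambda$. Since $1-K=q(1-\kappa^\circ)$, the law of $S$ given $|S|=N$ is $\mu_\theta$. The size probabilities are
\[
\alpha_j\propto t^jq^{j(j-1)/2}Z_j/j!,\qquad\text{so}\qquad \alpha_{j-1}\alpha_{j+1}\le q\,\alpha_j^2 .
\]
Choose $t$ so that $\alpha_{N-1}=\alpha_{N+1}$. Then $\alpha_{N\pm1}\le q^{1/2}\alpha_N$, and by induction $\alpha_{N\pm j}\le q^{j^2/2}\alpha_N$. Hence $1/\alpha_N\le\sum_{j\in\mathbb Z}e^{-j^2/4}<3.55$.

Finally, $K\succeq\frac q4\kk$ gives $\|g\|_K^2\le4\sqrt e\,\|g\|_\kk^2$. The law of total variance yields
\[
\Var_{\mu_\theta}(\Sigma g)\le\|g\|_K^2/\alpha_N\le3.55\cdot4\sqrt e\,\|g\|_\kk^2\le24\|g\|_\kk^2,
\]
which is \eqref{eq:target}. \qed

\section{Proof of Thms.~\ref{thm:gibbs} and \ref{thm:feedback}: Algorithmic guarantees}\label{app:alg}

\para{Proof of Thm.~\ref{thm:gibbs}}
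Let $\theta^\star$ be the calibrating field. Its oscillation is at most $(N-1)\log\frac95\le N$. With repeats, this holds because $e^{-\theta^\star(x)}$ is proportional to an average of products of $N-1$ values of $W$. Without repeats, it follows from $\Pr(i\in S,j\notin S)=\Pr(j\in S,i\notin S)$ on exchanging $i$ with $j$. After shifting by a constant, $\|\theta^\star\|_2^2\le nN^2/4$.

The function $G(\theta)\triangleq\KL(\mu_{\theta^\star}\|\mu_\theta)$ is convex with minimum zero. Its gradient is $\E_\theta c-\frac Nn\mathbf 1$, where $c$ is the count vector. Its Hessian is $\Cov_\theta(c)$, which is at most $N\operatorname{diag}(p_\theta)$ by $(\mathrm V_N)$ and so has trace at most $N$. Thus $\|\nabla G\|_2^2\le2NG$ and $\E_\theta\|c-\frac Nn\mathbf 1\|_2^2\le N+2NG(\theta)$.

Suppose first that all draws are exact. Since $\eta\le1/(2N)$,
\[
\E\|\theta_{t+1}-\theta^\star\|_2^2\le\E\|\theta_t-\theta^\star\|_2^2-\eta\,\E G(\theta_t)+\eta^2N .
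\]
Summing over $t$ gives
\[
\frac1\tau\sum_{t<\tau}\E G(\theta_t)\le\frac{nN^2}{4\eta\tau}+\eta N\le\frac{\varepsilon^2}2 .
\]
By convexity of KL and Pinsker's inequality, the output is within $\varepsilon/2$ of $\mu_{\theta^\star}$ in total variation.

Order the starting points of each Gibbs run at random, so that its law stays exchangeable. By convexity and Lem.~\ref{lem:ent}, each Gibbs step multiplies the KL divergence from $\mu_{\theta_t}$ by at most $1-1/N$. The initial divergence is at most $N\log n+2N\|\theta_t\|_\infty+N^2$. This is polynomial in $n/\varepsilon$, since $\|\theta_t\|_\infty\le\eta N\tau$. So $O(N\log(n/\varepsilon))$ steps bring each draw within $\varepsilon/(2\tau)$ of exact, and coupling the $\tau$ draws costs a further $\varepsilon/2$.

Each step takes $O(n)$ operations if we maintain $\prod_jW(x,X_j)$ for every input $x$. The total is $O(\tau nN\log(n/\varepsilon))$, as claimed. \qed

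\para{Proof of Thm.~\ref{thm:feedback}}
Forming $\kk_c$ costs $O(n^2)$ operations and each draw costs $O(n)$. Let $\psi(x)\triangleq\kk(x,\cdot)-\pin\kk$ and $D_t(u)\triangleq\sum_{s\le t}(u(X_s)-\pin u)$. Then $\|\psi(x)\|_\kk\le2$, $a_t(x)=\eta D_t(\psi(x))$, and $\pin a_t=0$. Let $\EE_t$ be the event that $X_1,\dots,X_t$ are drawn without failure. It is determined by $X_1,\dots,X_{t-1}$.

For a function $u$, let $\mathbb Q_u\propto e^u\pin$. The map $g\mapsto\Lambda(u+g)$ on $\HH$ is convex and $1$-smooth, and its gradient at zero is $\nabla\Lambda(u)\triangleq\mathbb Q_u\psi$. On $\EE_{t+1}$,
\[
\E\big[e^{u(X_{t+1})-\pin u}\mid X_1,\dots,X_t\big]=e^{\Lambda(u)}(1-\mathbb Q_ua_t)\le e^{\Lambda(u)-\eta D_t(\nabla\Lambda(u))}.
\]
Iterating this bound backward in time gives
\[
\log\E\big[\mathbf 1_{\EE_t}e^{D_t(f)}\big]\le\sum_{j<t}\Lambda(u_j),\qquad u_0=f,\quad u_{j+1}=u_j-\eta\nabla\Lambda(u_j).
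\]
The $u_j$ are gradient descent iterates with step $\eta\le1$. So $\Lambda(u_j)$ is nonincreasing, and the sum is at most $t\Lambda(f)$.

If $f\in\HH$, then smoothness, convexity and $\Lambda(0)=0$ give $\Lambda(u_{j+1})\le(\|u_j\|_\kk^2-\|u_{j+1}\|_\kk^2)/(2\eta)$ and $\Lambda(u_0)\le\|f\|_\kk^2/2$. The sum is then at most $\|f\|_\kk^2/\eta$. Taking $t=N$ and $\EE=\EE_N$ proves the stated inequality.

Finally, Markov's inequality with $f=\psi(x)/8$ gives
\[
\Pr(\EE_t,\ a_t(x)>1)\le e^{-1/(8\eta)+1/(16\eta)}=\frac\delta{nN}.
\]
A union bound over $x$ and $t<N$ shows that $\Pr(\EE)\ge1-\delta$. \qed

\end{document}
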